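\documentclass[11pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Extrapolation and the limits of design-based A/B testing\\ under network interference}
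\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under local interference on a network, the Horvitz-Thompson estimator of the total treatment effect can fail to converge however large the experiment is. The usual remedy is to improve the design and keep the estimator, or one like it. In this paper we show that this remedy can fail on problems that have a solution. We construct networks on $N$ units where the Horvitz-Thompson estimator, the H\'ajek estimator and all other monotone estimators are inconsistent under every design, although a suitable design has an unbiased estimator with variance at most $N^{-1/2+\varepsilon}$. That estimator uses negative weights to extrapolate from an unrepresentative sample, and it needs no model for the outcomes. The exponent is sharp: if any procedure has mean squared error $o(N^{-1/2})$, then a monotone one is consistent. Next, we use extrapolation to locate the radius of interference at which estimation becomes impossible. On every connected network, the minimax risk passes from near zero to near its value under arbitrary interference when twice the radius crosses the smallest diameter of a majority of the units. The width of the transition is bounded by a concentration constant of the network. On Cartesian powers of any connected graph, monotone estimators fail at a strictly smaller radius. On the hypercube they fail at half the critical radius.
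\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many experiments are run to decide whether a whole population should receive treatment $A$ or treatment $B$. When units interact, as users of a social platform do \citep{ugander2013} or as participants in a vaccine trial do \citep{hudgens2008}, a unit is informative about this decision only if everyone who can influence it receives the same treatment. \citet{basse2018} showed that no estimator is consistent if interference is unrestricted. They also showed that assuming local interference does not settle the matter, since on a sufficiently dense network the Horvitz-Thompson estimator has exploding variance under the Bernoulli design. Such a failure could be due to the design, to the estimator, or to the network itself. The goal of this paper is to tell these causes apart.

\subsection{Background and set-up}

We work in the design-based framework. Potential outcomes are fixed and unknown, the network is known, and the experimenter chooses a \emph{procedure}, meaning a design together with an estimator. Interference is described by effective treatments, or exposures \citep{manski2013,aronow2017}.

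Most progress in this setting has come from better designs. Graph cluster randomization \citep{ugander2013}, its randomized version \citep{ugander2023} and the conflict graph design \citep{kandiros2024} all aim to expose a representative sample of units to each treatment, and then average the outcomes in each sample with positive weights. Two recent papers study the minimax risk over all procedures. \citet{kandiros2026} bound it in terms of the conflict graph, which records the pairs of potential outcomes that cannot be observed together. \citet{karwa2026} treat general exposure mappings. They show that Horvitz-Thompson can have a suboptimal rate under a given design, and that unbiasedness can cost a factor $\sqrt N$ for the direct effect. The upper bounds in both papers use variants of Horvitz-Thompson weighting. To our knowledge it was not known whether such estimators, paired with the best design, are consistent whenever some procedure is. Nor was there a general criterion for consistency on networks where most pairs of units are in conflict.

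Our estimators use polynomial extrapolation. In network experiments this device has been applied across treatment probabilities, under a low-degree model for the outcomes \citep{cortez2022}. We extrapolate across units and assume no such model. This is closer to its use in approximate inclusion-exclusion \citep{kahn1996} and in population recovery \citep{moitra2013}. Negative weights have also been used to improve pseudorandom constructions \citep{braverman2018}. The duality between worst-case weights and covariance matrices, on which one of our lemmas rests, appears in \citet{chen2020}.

\subsection{Contributions}

We prove three theorems. First, we show that on some networks every estimator that responds monotonically to the exposed outcomes is inconsistent under every design, while an unbiased linear estimator converges at a polynomial rate. The largest possible ratio between the best monotone risk and the minimax risk is $N^{1/2+o(1)}$ (Section~\ref{sec:monotone}). Second, we locate the critical radius of interference on an arbitrary connected network, up to an explicit window (Section~\ref{sec:radius}). Third, for Cartesian powers of any connected graph we compute the critical radius for monotone estimators and for all estimators, and find that the two always differ (Section~\ref{sec:product}).

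For researchers, these results show that optimizing the design for a standard estimator can give the wrong answer even to the question of whether an effect is estimable. For practitioners, they supply a geometric test of whether an assumed radius of interference leaves anything to be gained from a large sample.

\section{Monotone estimators and their limits}
\label{sec:monotone}

\subsection{Setup}

The $N$ units are the vertices of an undirected network with graph distance $d$. Write $\Ni_i^{(k)}=\{j:d(i,j)\le k\}$, a set that contains $i$. Unit $i$ has outcome $Y_i(\z)$ under the assignment $\z\in\{A,B\}^N$. We adopt the two assumptions of \citet{basse2018}, with outcomes scaled to the closed unit interval.

\begin{assumption}[bounded outcomes]\label{as:bounded}
$0\le Y_i(\z)\le 1$ for all $i$ and $\z$.
\end{assumption}

\begin{assumption}[$k$-local interference]\label{as:local}
$Y_i(\z)$ depends on $\z$ only through its restriction to $\Ni_i^{(k)}$.
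\end{assumption}

Let $\A$ and $\B$ be the two constant assignments. The estimand is the average total treatment effect
\[
\theta=\frac1N\sum_i\theta_i,\qquad \theta_i=Y_i(\A)-Y_i(\B).
\]
Unit $i$ is \emph{exposed to $A$} if all of $\Ni_i^{(k)}$ is assigned to $A$. We write $S_A(\z)$ for the set of these units and define $S_B(\z)$ likewise. Two units \emph{conflict} if $d(i,j)\le 2k$. In that case their neighborhoods intersect, so they cannot be exposed to opposite treatments.

A design is a distribution for $\Z$, and an estimator is a function $\hth(\z,y)$ of the assignment and the observed vector $y\in[0,1]^N$. It is \emph{linear} if it has the form $b(\z)+\sum_iw_i(\z)y_i$. The \emph{risk} of a procedure is the supremum of $\E(\hth-\theta)^2$ over all potential outcomes satisfying Assumptions~\ref{as:bounded} and~\ref{as:local}. A sequence of procedures is \emph{consistent} if its risk tends to zero.

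\begin{definition}\label{def:mono}
An estimator has \emph{negative weight at most $L$} if
\[
\hth(\z,y')\ge\hth(\z,y)-L\|y'-y\|_\infty
\]
whenever $y'\ge y$ on $S_A(\z)$, $y'\le y$ on $S_B(\z)$, and $y'=y$ elsewhere. It is \emph{monotone} if this holds with $L=0$.
\end{definition}

Thus a monotone estimator never favors $A$ less because the units exposed to $A$ did better, or because those exposed to $B$ did worse. It need not be linear or unbiased.

\begin{example}
The Horvitz-Thompson and H\'ajek estimators are monotone under every design. So are differences of means or medians, versions of these with trimmed weights or shrinkage toward a constant, and difference estimators built from predictions fixed in advance. A regression or calibration estimator need not be monotone, but if it is linear with $\sum_i|w_i(\z)|\le L$, then it has negative weight at most $L$.
\end{example}

Let $R$ be the infimum of the risk over all procedures. Let $R_L$ be the infimum over all designs and all estimators with negative weight at most $L$. Assigning everyone to $A$ and reporting $\overline Y(\A)-1/2$ shows that
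\[
R\le R_L\le R_0\le 1/4 .
\]
When all pairs conflict, as they do under arbitrary interference, $R=1/4$ (Lemma~\ref{lem:clique}).

\begin{remark}
Some of our estimators use the auxiliary random variables that generate the design. Averaging over these given $\Z$ does not increase the risk, and it preserves linearity, unbiasedness and Definition~\ref{def:mono}. Clipping to $[-1,1]$ also preserves Definition~\ref{def:mono}, so our inconsistency results rule out uniform convergence in probability too.
\end{remark}

\subsection{Inference with few conflicts}

Let $\bar c$ be the fraction of the $N^2$ ordered pairs of units that conflict.

\begin{proposition}\label{prop:conflict}
For every network and every $k$,
\[
\frac{\bar c}{46\sqrt N}\le R\le R_0\le 18\,\bar c .
\]
The last bound is attained by an unbiased estimator of Horvitz-Thompson type.
\end{proposition}

The design behind the upper bound is a variant of that of \citet{kandiros2024}. The lower bound is of the same kind as the local bound of \citet{kandiros2026}. We claim no new idea here, and give a short proof of the form we need. The proposition shows that monotone estimators succeed when $\bar c\to0$. When most pairs conflict, it allows any value of $R$ between order $N^{-1/2}$ and order one.

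\subsection{Inference with many conflicts}

Our first theorem shows that $R$ and $R_0$ can lie at opposite ends of that range on the same network.

\begin{theorem}\label{th:gap}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a sequence of networks, with $N\to\infty$ and all degrees $(1+o(1))\sqrt N$, on which the following holds under $1$-local interference. Some design has a linear unbiased estimator with
\[
\Var(\hth)\le N^{-1/2+\varepsilon}\quad\text{for all potential outcomes},
\]
and yet $\liminf_{N\to\infty}R_L>0$ for every fixed $L\ge0$.
\item[(b)] For every network and every $k$, we have $R_0\le 828\sqrt N\,R$.
\end{enumerate}
\end{theorem}

By part (b), a monotone estimator is consistent under some design as soon as $R=o(N^{-1/2})$. By part (a), no smaller exponent has this property.

The mechanism is as follows. Each unit carries a vector $v_i$ on a high-dimensional sphere. The network is built so that, under every assignment, one of the two exposed sets lies in a cap $\{i:\ip{v_i}{u}\ge\delta\}$, apart from a bounded number of units. An average over the cap confuses the population mean with a trend in the direction $u$. Randomizing $u$ does not help, because a bounded function on the sphere can have a trend of constant size in most directions at once.

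Signed weights on the cap can cancel all polynomial trends of degree up to $m$. The outcomes need not resemble a polynomial. Since $u$ is random, their components of degree above $m$ contribute an error that is exponentially small in $m$, whatever those components are. In this way randomization takes the place of the smoothness assumption that extrapolation normally requires.

\section{The critical radius of interference}
\label{sec:radius}

The networks of Theorem~\ref{th:gap} are designed to make the gap as large as possible. We now take the network as given and ask how large $k$ can be.

\subsection{Arbitrary networks}

The answer involves two geometric quantities. The first is the \emph{majority diameter}
\[
\Delta=\min\Big\{\max_{i,j\in U}d(i,j)\;:\;|U|>N/2\Big\},
\]
a partial diameter in the sense of \citet{gromov1999}. The second is the \emph{spread} $\sigma$, defined by
\[
\sigma^2=\sup_F\frac1N\sum_i\|F(i)-\overline F\|^2 .
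\]
The supremum is over maps $F$ from the units to a Euclidean space with $\|F(i)-F(j)\|\le1$ on every edge, and $\overline F$ is the mean of $F$. This is the semidefinite program studied by \citet{sun2006}. If a symmetric Markov chain that moves along edges has spectral gap $\lambda$, the Poincar\'e inequality gives $\sigma^2\le1/(2\lambda)$.

\begin{theorem}\label{th:cutoff}
Consider any connected network with $N\ge2$ units.
\begin{enumerate}
\item[(a)] If $2k<\Delta$, then $\displaystyle R\le\frac{4\sigma}{\Delta-2k}$.
\item[(b)] If $2k\ge\Delta$, then $\displaystyle R\ge\max\Big\{\frac1{16},\;\frac14-\frac{4\sigma^2}{(2k-\Delta+1)^2}\Big\}$.
\end{enumerate}
\end{theorem}

The risk therefore crosses its whole range, from $0$ to $1/4$, within a window of order $\sigma$ around $k=\Delta/2$. Below the window the effect can be estimated consistently. Above it, Assumption~\ref{as:local} gives no asymptotic improvement over arbitrary interference. The threshold is sharp whenever $\sigma=o(\Delta)$. On bounded-degree expanders, for instance, $\sigma$ is bounded and $\Delta$ has order $\log N$.

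The design for part (a) picks two distant units at random, and assigns a ball around one to $A$ and a ball around the other to $B$. The estimator extrapolates from the inner part of each ball to the whole population. This requires only that many units have one distant partner each. The condition $\bar c\to0$ of Proposition~\ref{prop:conflict} requires that almost all pairs be distant.

\begin{example}\label{ex:cube}
On the hypercube $\{0,1\}^D$ we have $\Delta=D$ and $\sigma=\sqrt D/2$. As $D\to\infty$, a consistent procedure exists if and only if
\[
(D-2k)/\sqrt D\to\infty ,
\]
that is, if and only if $|\Ni_i^{(k)}|=o(N)$. In particular, the order of the window in Theorem~\ref{th:cutoff} cannot be reduced in general.
\end{example}

\subsection{Product networks}
\label{sec:product}

Fix a connected graph $H$ with $n\ge2$ vertices and distance $d_H$. In its $D$-th Cartesian power, each of the $N=n^D$ units is a list $x=(x_1,\dots,x_D)$ of attributes taking values in $H$. Two units are adjacent if they differ by one step in one attribute, so that $d(x,y)=\sum_ld_H(x_l,y_l)$. For uniformly distributed vertices $X,X'$ of $H$, let $\bar d$ be the value of $\E\,d_H(X,X')$ under independence, and let $d^*$ be its maximum over all couplings.

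\begin{theorem}\label{th:product}
We always have $\bar d<d^*$. Let $D\to\infty$ with $2k/D\to\kappa$. Then, for some $c=c(H,\kappa)>0$:
\begin{enumerate}
\item[(a)] If $\kappa<\bar d$, then $R_0\le N^{-c}$ for large $D$.
\item[(b)] If $\bar d<\kappa<d^*$, then $R\le N^{-c}$ for large $D$, but $\liminf R_L>0$ for every fixed $L\ge0$.
\item[(c)] If $\kappa>d^*$, then $R\to1/4$.
\end{enumerate}
\end{theorem}

Every family of product networks thus has a range of radii in which extrapolation is both necessary and sufficient. Table~\ref{tab:cube} displays the case of the hypercube, where $\bar d=1/2$ and $d^*=1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
limit of $k/D$ & below $1/4$ & between $1/4$ and $1/2$ & above $1/2$\\
\hline
best monotone procedure & consistent & inconsistent & inconsistent\\
best procedure & consistent & consistent & inconsistent\\
\hline
\end{tabular}
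\caption{The three regimes on the $D$-dimensional hypercube. Both rows optimize over all designs.}
\label{tab:cube}
\end{table}

\section{Discussion}

\subsection{Effective treatments and conflicts}

\citet{basse2018} relate the variance of the Horvitz-Thompson estimator to the number $2^{|\Ni_i^{(k)}|}$ of effective treatments. Once the procedure is optimized, neighborhood sizes no longer decide the matter. The networks of Theorem~\ref{th:gap} have the edge density $1/\sqrt N$ of their dense Erd\H{o}s-R\'enyi example. Each is obtained by deleting a vanishing fraction of the edges at every vertex of a network of diameter two. These deletions reduce the minimax risk from $1/4$ to $N^{-1/2+\varepsilon}$. The fraction of conflicting pairs does not decide the matter either, since $\bar c\to1$ in both (b) and (c) of Theorem~\ref{th:product}.

\subsection{The cost of extrapolation}

Our estimators tolerate independent noise. Suppose a linear procedure has risk $\rho$. Taking all potential outcomes to be independent fair bits shows that $\E\sum_iw_i(\Z)^2\le8\rho+4/N$. Independent centered measurement errors of variance at most one therefore add at most $8\rho+4/N$ to the risk.

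Systematic errors are another matter. In Theorem~\ref{th:gap}(a) and Theorem~\ref{th:product}(b), the absolute weights of any consistent linear estimator have an unbounded sum, so small violations of Assumption~\ref{as:local} can be amplified. Our procedures also require the network to be known. Finally, the constants in Theorem~\ref{th:gap}(a) deteriorate quickly as $\varepsilon\to0$, and we make no claim about the size of the gap on empirical networks.

\subsection{Remaining questions}

Theorem~\ref{th:cutoff} does not determine the risk inside its window, and it says little when $\sigma$ and $\Delta$ are comparable, as on a cycle. We have not found the best exponent $c$ in Theorem~\ref{th:product}(b). We also do not know whether the factor $N^\varepsilon$ in Theorem~\ref{th:gap}(a) can be removed.

\appendix
\section{Technical appendix}

Throughout, $J$ is the all-ones matrix, and $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. A potential outcome means the value of one unit under one assignment of its neighborhood. These values can be specified freely, and $Y_i(\A)$ is observed exactly when $i\in S_A(\Z)$. The risk of a procedure bounds its mean squared error under any prior on the potential outcomes.

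\subsection{Proof of Proposition~\ref{prop:conflict}}

Let $n_i\ge1$ be the number of units that conflict with $i$, including $i$. Put $c_i=n_i/N$, so that $\bar c$ is the mean of the $c_i$.

\paragraph{Upper bound.}
Order the units by decreasing $n_i$, and let $P_i$ be the set of earlier units that conflict with $i$. Each unit independently volunteers with probability $q_i=1/(2n_i)$, and independently draws a fair sign $s_i$. By the ordering, $\sum_{l\in P_i}q_l\le1/2$. Let $I_i$ indicate that $i$ volunteers and no unit of $P_i$ does. Then
\[
\pi_i=\E I_i=q_i\prod_{l\in P_i}(1-q_l)\ge\frac1{4n_i}.
\]
The units with $I_i=1$ have disjoint neighborhoods. Assign each of these neighborhoods to $A$ if $s_i=1$ and to $B$ otherwise, and assign all remaining units to $B$. Set
\[
\hth=\frac1N\sum_iT_i,\qquad T_i=\frac{2I_is_iY_i(\Z)}{\pi_i}.
\]
This estimator is monotone. We have $\E T_i=\theta_i$ and $\E T_i^2\le16n_i$, and for $i\ne j$,
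\[
\Cov(T_i,T_j)=\theta_i\theta_j\Big(\frac{\E I_iI_j}{\pi_i\pi_j}-1\Big).
\]
If $i$ and $j$ conflict, the ratio is zero. Such pairs contribute at most $\sum_in_i$ in total. Otherwise the ratio is $\prod_{l\in P_i\cap P_j}(1-q_l)^{-1}$, which lies between $1$ and $1+2\sum_{l\in P_i\cap P_j}q_l$. These pairs contribute at most $2\sum_lq_ln_l^2=\sum_ln_l$. Hence $\Var(\hth)\le18\sum_in_i/N^2=18\bar c$.

\paragraph{Lower bound.}
Take a procedure with finite risk $\rho$. At least $N$ of the values $Y_i(\A),Y_i(\B)$ are always unobserved. Making these $2N$ values independent fair bits gives $\rho\ge1/(4N)$.

Let $a_i=\Pb(i\in S_A(\Z))$. Set $Y_j(\B)$ equal to one common fair bit for all $j$ that conflict with $i$, and fix the other potential outcomes. This bit changes $\theta$ by $c_i$ and is unobserved when $i\in S_A(\Z)$. Therefore $a_ic_i^2\le4\rho$.

Now put $t_i=c_i/(8\sqrt{N\rho})\le1/4$, with mean $\bar t$. Under prior $s\in\{0,1\}$, let the $Y_i(\A)$ be independent Bernoulli$(1/2+st_i)$ variables, and let all other potential outcomes be $1/2$. The Kullback-Leibler divergence between the two laws of the data is at most $\sum_i4a_it_i^2\le1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $x^2+(x-\bar t)^2\ge\bar t^2/2$ for all $x$,
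\[
\E_0\hth^2+\E_1(\hth-\bar t)^2\ge\bar t^2/4 .
\]
Under prior $s$, the estimand has mean $s\bar t$ and variance at most $1/(4N)\le\rho$. The left side is therefore at most $8\rho$. It follows that $\bar c=8\sqrt{N\rho}\,\bar t\le8\sqrt{32N}\,\rho\le46\sqrt N\rho$. \qed

\subsection{Two lemmas on samples confined to a cap}

The first lemma shows that such samples defeat estimators of bounded negative weight. The second constructs weights that succeed.

\begin{lemma}\label{lem:cap}
Fix $\delta\in(0,1)$, $h\ge0$ and $L\ge0$. There is $c=c(\delta,h,L)>0$ with the following property. Suppose that vectors $v_1,\dots,v_N$ of norm at most one, and a set $V_0$ of at least $N/2$ units, satisfy:
\begin{enumerate}
\item[(i)] $N^{-2}\sum_{i,j}|\ip{v_i}{v_j}|+1/N\le c$;
\item[(ii)] for every assignment $\z$ there are $a\in\{A,B\}$ and a vector $u$ with $\|u\|\le1$ such that $\ip{v_i}{u}\ge\delta$ for all but at most $h$ units $i\in S_a(\z)\cap V_0$.
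\end{enumerate}
Then $R_L\ge c$.
\end{lemma}

\begin{proof}
Take a procedure with risk $\rho$ and negative weight at most $L$. Exchanging the treatments and negating the estimator preserves Definition~\ref{def:mono}. We may therefore assume that (ii) holds with $a=A$ on a set $\mathcal E$ of assignments of probability at least $1/2$.

Choose an integer $m$ so large that $\beta=(1-\delta)^m$ satisfies $\beta\le1/2$ and $L\beta\le1/(12\sqrt{m+2})$. Define
\[
Q(t)=\frac{1-(1-t)^m}{1-\beta}=\sum_{j=1}^mQ_jt^j,\qquad \tau=\frac1{2^{m+3}\sqrt{h+1}} .
\]
Then $\sum_j|Q_j|\le2^{m+1}$, and $1\le Q\le1+2\beta$ on $[\delta,1]$.

\emph{The priors.} Let $g_j$ be a standard Gaussian tensor of order $j$, and let $\zeta_1,\dots,\zeta_N$ be standard Gaussian scalars, all independent. Put
\[
X_i=\zeta_i+\sum_{j=1}^m\ip{g_j}{v_i^{\otimes j}} .
\]
Under prior $s\in\{0,1\}$, set $Y_i(\A)=\Phi(X_i+s\tau)$ for $i\in V_0$, where $\Phi$ is the standard normal distribution function. Set all other potential outcomes to $1/2$. We have $\E\Phi(X_i+s\tau)=\Phi(s\tau/\sqrt{1+\Var X_i})$ and $\Var X_i\le m+1$. Also $\Phi(x)-1/2\ge x/3$ on $[0,1]$. Hence
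\[
\E_0\theta=0,\qquad \mu:=\E_1\theta\ge\frac{\tau}{6\sqrt{m+2}}\ge2L\beta\tau .
\]
For jointly Gaussian $X,X'$, Gaussian interpolation gives $|\Cov(f(X),f(X'))|\le\|f'\|_\infty^2|\Cov(X,X')|$. Here $|\Cov(X_i,X_j)|\le m|\ip{v_i}{v_j}|+1\{i=j\}$. So (i) gives $\Var_s\theta\le mc$ under both priors.

\emph{A shift that imitates the signal.} Fix $\z\in\mathcal E$ and its vector $u$. Add $\tau Q_ju^{\otimes j}$ to each $g_j$. For each of the at most $h$ exceptional units, also add $\tau(1-Q(\ip{v_i}{u}))$ to $\zeta_i$. The whole shift has norm at most $\tau2^{m+2}\sqrt{h+1}=1/2$, so it changes the Gaussian law by at most $1/4$ in total variation. For every $i\in S_A(\z)\cap V_0$, it increases $X_i$ by an amount between $\tau$ and $(1+2\beta)\tau$.

Let $y$ be the observed vector under prior $1$. Let $y'$ be the observed vector obtained by applying the formula for prior $0$ to the shifted variables. The two agree outside $S_A(\z)\cap V_0$, and on that set $0\le y_i'-y_i\le\beta\tau$. Definition~\ref{def:mono} gives $\hth(\z,y')\ge\hth(\z,y)-\mu/2$. Therefore
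\[
\Pb_0(\hth\ge\mu/4\mid\Z=\z)\ge\Pb_1(\hth\ge3\mu/4\mid\Z=\z)-1/4 .
\]
Averaging over $\z\in\mathcal E$ yields
\[
\E_0\hth^2+\E_1(\hth-\mu)^2\ge\frac12\cdot\frac34\cdot\frac{\mu^2}{16}.
\]
The left side is at most $4\rho+4mc$. Since $m$ and the lower bound on $\mu$ depend only on $(\delta,h,L)$, we obtain $\rho\ge c$ when $c$ is small enough.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $C_0=40e^6$. Let $m\ge2$ be an integer, and let $0<\delta\le1/4$ be such that $D=m/\delta^2$ is an integer. Give the unit sphere of $\mathbb R^D$ its uniform probability measure. There is a kernel $K(u,v)$, depending only on $\ip uv$, such that:
\begin{enumerate}
\item[(i)] $K(u,v)=0$ unless $\ip uv\ge\delta$, and $|K|\le C_0^m$;
\item[(ii)] $\int K(u,v)\,du=1$ for all $v$;
\item[(iii)] the integral operator with kernel $K-1$ has norm at most $(C_0\delta)^m$ on $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
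Let $T=\ip uv$ for uniform $u$ and fixed $v$. Its density is $f(t)=f(0)(1-t^2)^{(D-3)/2}$. Since $\E T^2=1/D$, Chebyshev's inequality gives $3/4\le4f(0)/\sqrt D$. Hence on $[\delta,2\delta]$,
\[
\delta f(t)\ge\tfrac3{16}\sqrt m\,(1-4\delta^2)^{D/2}\ge\tfrac3{16}e^{-4m}\ge e^{-6m}.
\]
Also $\E T^{2m}\le(2m-1)!!/D^m\le(m/D)^m=\delta^{2m}$.

Let $P_j$ be the Legendre polynomials and put $p_j(t)=P_j(2t/\delta-3)$. The $p_j$ are orthogonal on $[\delta,2\delta]$, where they are bounded by one and have squared norm $\delta/(2j+1)$. Define $K(u,v)=\psi(\ip uv)$, where
\[
\psi(t)=\frac{1\{\delta\le t\le2\delta\}}{\delta f(t)}\sum_{j=0}^m(2j+1)\,\E[p_j(T)]\,p_j(t).
\]
By orthogonality,
\begin{equation}\label{eq:moments}
\E[\psi(T)P(T)]=\E P(T)\quad\text{for every polynomial $P$ of degree at most $m$.}
\end{equation}
Taking $P=1$ gives (ii). The bound $|P_j(s)|\le(2\max\{1,|s|\})^j$ and Minkowski's inequality give $\E|p_j(T)|\le\E(6+4|T|/\delta)^m\le10^m$. Thus $|\psi|\le e^{6m}(m+1)^210^m\le C_0^m$, which proves (i).

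By the Funk-Hecke formula, $K$ acts on the spherical harmonics of degree $\ell$ as multiplication by $\lambda_\ell=\E[\psi(T)G_\ell(T)]$. Here $G_\ell$ is the Gegenbauer polynomial of degree $\ell$ with $G_\ell(1)=1$. Since $\E G_\ell(T)=0$ for $\ell\ge1$, equation \eqref{eq:moments} gives $\lambda_0=1$ and $\lambda_1=\dots=\lambda_m=0$. For $\ell>m$, the space of harmonics has dimension at least
\[
\binom{D+\ell-2}{\ell}\ge\binom{D+m-2}{m}\ge\Big(\frac Dm\Big)^m=\delta^{-2m}.
\]
The squared eigenvalues, counted with multiplicity, sum to $\E\psi(T)^2\le C_0^{2m}$. Hence $|\lambda_\ell|\le(C_0\delta)^m$ for $\ell>m$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:gap}}

Part (b) follows from Proposition~\ref{prop:conflict}, since $18\cdot46=828$. For part (a), fix $0<\varepsilon<1/4$. We prove the variance bound $N^{-1/2+3\varepsilon}$, which suffices because $\varepsilon$ is arbitrary. Limits are taken as $q\to\infty$ through the primes, and implied constants may depend on $\varepsilon$.

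\paragraph{Step 1: the network.}
We delete edges from the polarity graph of \citet{erdos1966}. The units are the $N=q^2+q+1$ points of the projective plane over $\mathbb F_q$. Write $x\perp y$ if their homogeneous coordinates have dot product zero. The sets $x^\perp=\{y:x\perp y\}$ are the lines of the plane, and each has $q+1$ points. For $y\ne y'$, exactly one point $x(y,y')$ is orthogonal to both. The symmetric matrix $\Gamma_{xy}=1\{x\perp y\}$ therefore satisfies $\Gamma^2=qI+J$, and
\begin{equation}\label{eq:plane}
\Big\|\frac{\Gamma}{q+1}-\frac JN\Big\|=\frac{\sqrt q}{q+1}.
\end{equation}

Fix $\delta\le1/4$, the reciprocal of an integer, with $C_0\delta\le C_0^{-2/\varepsilon}$. Let $m=\lfloor\varepsilon\log q/\log C_0\rfloor$ and $D=m/\delta^2$. For large $q$, the kernel of Lemma~\ref{lem:kernel} satisfies
\begin{equation}\label{eq:K}
|K|\le q^{\varepsilon},\qquad\|K-1\|_{L^2\to L^2}\le1/q .
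\end{equation}
Give each point $x$ an independent uniform unit vector $v_x\in\mathbb R^D$. Give each unordered pair of distinct orthogonal points an independent Bernoulli$(q^{-\varepsilon})$ coin $\xi_{xy}$, and put $\xi_{xy}=0$ for all other pairs, including $x=y$. Call $\{x,y\}$ \emph{cut} if $\xi_{xy}=1$ and $\ip{v_x}{v_y}\ge\delta$. The edges of the network are the pairs of distinct orthogonal points that are not cut.

By a Chernoff bound and a union bound, all degrees are $(1+o(1))\sqrt N$ with probability tending to one. Steps 2 and 3 establish the claim about $R_L$ with probability tending to one. Steps 4 and 5 establish the variance bound with probability at least $1/2$. For all large $q$, some realization then has all the required properties.

\paragraph{Step 2: a geometric restriction.}
If $y\in S_A(\z)$ and $y'\in S_B(\z)$, the point $x=x(y,y')$ cannot lie in both $\Ni_y^{(1)}$ and $\Ni_{y'}^{(1)}$. Hence
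\begin{equation}\label{eq:cut}
\{x,y\}\text{ is cut}\quad\text{or}\quad\{x,y'\}\text{ is cut}.
\end{equation}
Call any pair $y\ne y'$ \emph{open} if $\xi_{xy}=1$ or $\xi_{xy'}=1$ for $x=x(y,y')$. All pairs in $S_A(\z)\times S_B(\z)$ are open. Put $h=\lceil6/\varepsilon\rceil+1$ and $n=(2h+1)^2$. We claim that the following holds with probability $1-O(1/q)$.

\begin{quote}
$(*)$ For every set $T$ of $h$ points, fewer than $n$ points both form open pairs with all of $T$ and lie on no line through two points of $T$.
\end{quote}

Consider a set $T$ of $h$ points and a set $S$ of $n$ points, none of which lies on a line through two points of $T$. For $t\in T$, let its \emph{pencil} be the set of lines joining $t$ to points of $S$. The $h$ pencils are disjoint. Let $\nu\le n$ be the size of the second smallest. Each point of $S$ is the intersection of one line from each of the two smallest pencils. So $n\le\nu^2$, that is, $\nu\ge2h+1$. For the same reason, the number of pairs $(S,T)$ with a given $\nu$ is at most
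\[
N^h(q+1)^{2\nu}2^{\nu^2}=O(q^{2h+2\nu}).
\]
The pencils contain $\Lambda$ lines in total, where $(h-1)\nu\le\Lambda\le hn$. If all pairs in $S\times T$ are open, each of these lines $x^\perp$ contains some $y\in S\cup T$ with $\xi_{xy}=1$. There are at most $(n+h)^{hn}=O(1)$ ways to select these points. A coin $\xi_{xy}$ can serve only the lines $x^\perp$ and $y^\perp$, so each selection involves at least $\Lambda/2$ distinct coins. The probability that all pairs are open is thus $O(q^{-\varepsilon(h-1)\nu/2})=O(q^{-3\nu})$. Summing $O(q^{2h-\nu})$ over $2h+1\le\nu\le n$ proves the claim.

\paragraph{Step 3: estimators of bounded negative weight fail.}
Assume $(*)$. We check condition (ii) of Lemma~\ref{lem:cap}, with $V_0$ the set of all units and $n+h^3$ exceptions allowed. Fix $\z$. There is nothing to prove if one of the exposed sets has at most $n+h^3$ points, so suppose both are larger.

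Apply $(*)$ to any $h$ points of $S_B$. More than $h^3$ points of $S_A$ lie on the at most $\binom h2$ lines that they span. So some line $x^\perp$ contains $h$ points of $S_A$. Applying $(*)$ to these collinear points shows that fewer than $n$ points of $S_B$ lie off $x^\perp$. In particular $x^\perp$ contains $h$ points of $S_B$, and a third application shows that fewer than $n$ points of $S_A$ lie off $x^\perp$.

If $\{x,y\}$ is not cut for some $y\in S_A\cap x^\perp$, then by \eqref{eq:cut} the pair $\{x,y'\}$ is cut for every $y'\in S_B\cap x^\perp$. Thus in one of the two exposed sets, every point $y$ on $x^\perp$ has $\ip{v_y}{v_x}\ge\delta$. This is condition (ii) with $u=v_x$.

The left side of condition (i) has expectation at most $D^{-1/2}+2/N$. By Markov's inequality it is at most $D^{-1/4}$ with probability tending to one. Since $\delta$, $h$ and $n$ are fixed and $D\to\infty$, Lemma~\ref{lem:cap} gives $\liminf R_L>0$ for every $L$.

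\paragraph{Step 4: the weights.}
Define
\[
\widetilde W_{xy}=\frac{q^{\varepsilon}\xi_{xy}K(v_x,v_y)}{q+1},\qquad
M=(q+1)\widetilde W-\Gamma+\operatorname{diag}(\Gamma).
\]
The matrix $\widetilde W$ is supported on cut pairs. For distinct orthogonal $x,y$ we have $M_{xy}=q^\varepsilon\xi_{xy}K(v_x,v_y)-1$, and all other entries of $M$ vanish. By \eqref{eq:K}, $|M_{xy}|\le b:=2q^{2\varepsilon}$. We claim that
\begin{equation}\label{eq:M}
\E\|M\|=O\big(b\sqrt{q\log q}\big).
\end{equation}
We use the matrix Chernoff inequality \citep[Theorem~5.1.1]{tropp2015} in the following form. If $r_x$ are independent random vectors in dimension at most $N$ with $\|r_x\|^2\le\beta$, then
\begin{equation}\label{eq:chernoff}
\E\Big\|\sum_xr_xr_x^\top\Big\|\le(e-1)\Big\|\sum_x\E\,r_xr_x^\top\Big\|+\beta\log N .
\end{equation}

For a set $U$ of points, let $M^U$ retain the entries of $M$ with row in $U$ and column outside $U$, and be zero elsewhere. Since $M$ has zero diagonal, it equals four times the average of $M^U$ over all $U$. It suffices to prove \eqref{eq:M} for each $M^U$, uniformly in $U$.

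Condition on $(v_y)_{y\notin U}$. The rows $r_x$ of $M^U$, for $x\in U$, are then independent and satisfy $\|r_x\|^2\le(q+1)b^2$. Let $\Sigma$ be the conditional expectation of $\sum_xr_xr_x^\top$. Its diagonal entries are at most $(q+1)b^2$. Only the row $x(y,y')$ can contribute to an off-diagonal entry $\Sigma_{yy'}$. That entry is therefore either zero or
\[
K_2(v_y,v_{y'})=\int(K(u,v_y)-1)(K(u,v_{y'})-1)\,du .
\]
Now $\E K_2(v_y,v_{y'})^2$ is the sum of the fourth powers of the eigenvalues of $K-1$. By \eqref{eq:K} this is at most $b^2/q^2$. Bounding the off-diagonal part of $\Sigma$ by its Frobenius norm gives
\[
\E\|\Sigma\|\le(q+1)b^2+Nb/q=O(qb^2).
\]
Then \eqref{eq:chernoff} gives $\E\|M^U\|^2=O(b^2q\log q)$, which proves \eqref{eq:M}.

Put $\omega=b\sqrt{(\log q)/q}$, which tends to zero. By \eqref{eq:plane}, \eqref{eq:M} and Markov's inequality, $\|\widetilde W-J/N\|=O(\omega)$ with probability at least $3/4$. Given $v_y$, the entries of column $y$ of $M$ are independent, and they have mean zero by Lemma~\ref{lem:kernel}(ii). At most $q+1$ of them are not identically zero. Hoeffding's inequality and a union bound show that all column sums of $\widetilde W$ are $1+O(\omega)$ with probability tending to one.

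On these two events, divide each column of $\widetilde W$ by its sum. The resulting matrix $W$ is supported on cut pairs and satisfies
\begin{equation}\label{eq:W}
\sum_xW_{xy}=1\ \text{ for all }y,\qquad\|W-J/N\|=O(\omega),\qquad\max_{x,y}|W_{xy}|=O(b/q).
\end{equation}

\paragraph{Step 5: the procedure.}
The network and $W$ are now fixed. Draw a uniform point $X$, and let $C_X$ be the set of $y$ such that $\{X,y\}$ is cut. Two distinct points of $C_X$ have no common neighbor, because the only candidate is $X$ and both edges to $X$ were deleted. They therefore conflict only if they are adjacent. Each $y\in C_X$ has at most one neighbor in $C_X$, because the distinct lines $y^\perp$ and $X^\perp$ meet in one point. So $C_X$ splits into blocks of size one or two, and units in different blocks have disjoint neighborhoods.

Give each block an independent fair sign. Assign the neighborhoods of its members to $A$ if the sign is positive and to $B$ otherwise, and assign all remaining units to $B$. With $s_y$ the sign of the block containing $y$, set
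\[
\hth=2\sum_{y\in C_X}W_{Xy}\,s_y\,Y_y(\Z).
\]
Then $\E[\hth\mid X]=\sum_yW_{Xy}\theta_y$. By the first property in \eqref{eq:W}, the estimator is unbiased. By the second, and since $|\theta_y|\le1$,
\[
\Var\big(\E[\hth\mid X]\big)=\frac1N\sum_x\Big(\sum_y(W_{xy}-1/N)\,\theta_y\Big)^2\le\|W-J/N\|^2=O(\omega^2).
\]
Given $X$, the estimator is a sum of at most $q+1$ independent terms, each $O(b/q)$. So $\Var(\hth\mid X)=O(b^2/q)$. Altogether $\Var(\hth)=O(q^{4\varepsilon-1}\log q)$, which is at most $N^{-1/2+3\varepsilon}$ for large $q$. \qed

\subsection{Proof of Theorem~\ref{th:cutoff}}

\begin{lemma}\label{lem:clique}
If a set $U$ of $\alpha N$ units has all pairwise distances at most $2k$, then $R\ge\alpha^2/4$.
\end{lemma}

\begin{proof}
Let $a,b$ be independent fair bits. Set $Y_i(\A)=a$ and $Y_i(\B)=b$ for $i\in U$, and set all other potential outcomes to zero. Then $\theta=\alpha(a-b)$. No assignment exposes one unit of $U$ to $A$ and another to $B$, so at least one bit is unobserved. The posterior variance of $\theta$ is always at least $\alpha^2/4$.
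\end{proof}

Call a matrix $W$ an \emph{$(r,\eta)$-extrapolator} if $W_{ij}=0$ whenever $d(i,j)>r$, and
\[
\frac1N\sum_i\big((Wy)_i-\bar y\big)^2\le\eta\qquad\text{for all }y\in[-1,1]^N .
\]

\begin{lemma}\label{lem:balls}
Suppose that an $(r,\eta)$-extrapolator exists. Suppose also that there is a random pair of units $(X,X')$ with $d(X,X')>2k+2r$ almost surely, such that each of $X$ and $X'$ takes any given value with probability at most $2/N$. Then $R\le2\eta$.
\end{lemma}

\begin{proof}
Assign $\Ni_X^{(k+r)}$ to $A$ and all other units to $B$. Every unit within distance $r$ of $X$ is exposed to $A$, and every unit within distance $r$ of $X'$ is exposed to $B$. Use
\[
\hth=\sum_jW_{Xj}\big(Y_j(\Z)-\tfrac12\big)-\sum_jW_{X'j}\big(Y_j(\Z)-\tfrac12\big).
\]
The first sum estimates $\overline Y(\A)-1/2$ with mean squared error at most $2\cdot\eta/4$. The same holds for the second sum and $\overline Y(\B)-1/2$. The triangle inequality in $L^2$ gives $\E(\hth-\theta)^2\le2\eta$.
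\end{proof}

\begin{lemma}\label{lem:spread}
Every connected network has an $(r,\sigma/(r+1))$-extrapolator for every integer $r\ge0$.
\end{lemma}

\begin{proof}
By convexity it suffices to consider $y\in\{-1,1\}^N$. For a matrix $W$ with the required support and a distribution $\nu$ on $\{-1,1\}^N$, let
\[
\phi(W,\nu)=\E_\nu\frac1N\sum_i\big((Wy)_i-\bar y\big)^2 .
\]
This function is continuous, convex in $W$, and linear in $\nu$, which ranges over a compact simplex. The minimax theorem gives $\inf_W\max_\nu\phi=\max_\nu\inf_W\phi$. The infimum on the left is attained, since for uniform $\nu$ the function $\phi$ tends to infinity with $\|W\|$. It remains to show that $\inf_W\phi(W,\nu)\le\sigma/(r+1)$ for each $\nu$.

View the coordinate $y_j$ as a unit vector $b_j$ of the Euclidean space $L^2(\nu)$, and let $\bar b$ be the mean of these vectors. Let $\Pi_i(t)$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{b_j:d(i,j)\le t\}$. Optimizing each row of $W$ separately gives
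\[
\inf_W\phi(W,\nu)=\frac1N\sum_i\ip{\Pi_i(r)\bar b}{\bar b}.
\]
Define $\Theta_i=(r+1)^{-1}\sum_{t=0}^r\Pi_i(t)$. In the positive semidefinite order, $\Pi_i(r)\preceq\Theta_i$. Moreover $\Theta_ib_i=0$.

If $i$ and $j$ are adjacent, the ball of radius $t$ around $i$ lies in the ball of radius $t+1$ around $j$, so $\Pi_j(t+1)\preceq\Pi_i(t)$. Summing over $0\le t<r$ and using $\Pi_j(0)\preceq I$ gives $\Theta_j\preceq\Theta_i+I/(r+1)$. By symmetry, $\|\Theta_i-\Theta_j\|\le1/(r+1)$. Since $\|\bar b\|\le1$, the map $F(i)=\Theta_i\bar b$ changes by at most $1/(r+1)$ along each edge. The definition of $\sigma$ then gives
\[
\frac1N\sum_i\|F(i)-\overline F\|^2\le\frac{\sigma^2}{(r+1)^2}.
\]
Finally, $\ip{F(i)}{b_i}=0$, and the vectors $\bar b-b_i$ sum to zero. Therefore
\[
\inf_W\phi(W,\nu)\le\frac1N\sum_i\ip{F(i)}{\bar b}
=\frac1N\sum_i\ip{F(i)-\overline F}{\bar b-b_i}\le\frac\sigma{r+1},
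\]
by the Cauchy-Schwarz inequality and the bound $N^{-1}\sum_i\|b_i-\bar b\|^2\le1$.
\end{proof}

\paragraph{Part (a).}
Take a maximal collection of disjoint pairs of units at distance at least $\Delta$. The uncovered units have pairwise distances below $\Delta$, so there are at most $N/2$ of them. Let $(X,X')$ be a uniformly chosen pair of the collection, in random order. Both marginals are bounded by $2/N$. With $r=\lfloor(\Delta-2k-1)/2\rfloor$ we have $\Delta>2k+2r$ and $r+1\ge(\Delta-2k)/2$. Lemmas~\ref{lem:balls} and~\ref{lem:spread} give $R\le2\sigma/(r+1)\le4\sigma/(\Delta-2k)$.

\paragraph{Part (b).}
Let $U$ attain the minimum that defines $\Delta$. Put $f(i)=d(i,U)$ and $s=\lfloor(2k-\Delta)/2\rfloor$. The set $\{f\le s\}$ has pairwise distances at most $2k$ and contains a fraction $\alpha>1/2$ of the units. The function $f$ changes by at most one along each edge. For independent uniform units $i,j$ we thus have
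\[
\sigma^2\ge\tfrac12\E\big(f(i)-f(j)\big)^2\ge\Pb(f=0)\,\Pb(f>s)\,(s+1)^2\ge\tfrac12(1-\alpha)(s+1)^2 .
\]
As $s+1\ge(2k-\Delta+1)/2$, this gives $1-\alpha\le8\sigma^2/(2k-\Delta+1)^2$. By Lemma~\ref{lem:clique}, $R\ge\alpha^2/4$. This is at least $1/16$, and also at least $1/4-(1-\alpha)/2$. \qed

\subsection{Proof of Theorem~\ref{th:product}}

A uniformly chosen ordered pair of distinct vertices of $H$ has uniform marginals and mean distance $n\bar d/(n-1)$. Hence $d^*>\bar d$.

\paragraph{Part (a).}
The distance between two independent uniform units is a sum of $D$ independent bounded terms with mean $\bar d$. By Hoeffding's inequality, $\bar c$ is exponentially small in $D$. Now apply Proposition~\ref{prop:conflict}.

\paragraph{Part (b), upper bound.}
Choose $\varepsilon\in(0,1)$ such that $(\bar d+2\varepsilon)D\le2k\le(d^*-2\varepsilon)D$ for large $D$. Draw the $D$ coordinate pairs of $(X,X')$ independently from a coupling that attains $d^*$, and condition on $d(X,X')>(d^*-\varepsilon)D$. This event has probability at least $1/2$ for large $D$. The conditioned pair satisfies the hypothesis of Lemma~\ref{lem:balls} with $r=\lfloor\varepsilon D/2\rfloor$. It remains to construct an extrapolator of radius $r$ with exponentially small $\eta$.

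Let $E_l$ be the operator that averages over coordinate $l$, and let $\mathcal L=\sum_l(I-E_l)$. This is a sum of commuting orthogonal projections. Its eigenvalues lie in $\{0,\dots,D\}$, and its kernel consists of the constants. Its entries vanish between units that differ in more than one coordinate. Put $\gamma=\varepsilon/(3\diam H)$. If $P$ is a polynomial of degree at most $\gamma D$ with $P(0)=1$, then for large $D$ the matrix $P(\mathcal L)$ is an $(r,\eta)$-extrapolator with $\eta=\max_{1\le\ell\le D}P(\ell)^2$, the maximum being over integers.

We use a polynomial of the kind introduced by \citet{kahn1996}. For $0<\alpha<\gamma/4$, let $m=\lceil\alpha D\rceil$ and $s=\lfloor\gamma D/2\rfloor$. With $T_s$ the Chebyshev polynomial of degree $s$, put
\[
P(t)=\prod_{j=1}^m\Big(1-\frac tj\Big)\cdot\frac{T_s\big(\frac{D+m-2t}{D-m}\big)}{T_s\big(\frac{D+m}{D-m}\big)} .
\]
For large $D$ the degree is at most $\gamma D$. We have $P(0)=1$ and $P(1)=\dots=P(m)=0$. At an integer $m<\ell\le D$, the product has absolute value $\binom{\ell-1}m\le(eD/m)^m$, and the numerator of the fraction is at most one in absolute value. The denominator satisfies
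\[
T_s\Big(\frac{D+m}{D-m}\Big)\ge\frac12\bigg(\frac{1+\sqrt{m/D}}{1-\sqrt{m/D}}\bigg)^s\ge\frac12e^{2s\sqrt{m/D}} .
\]
Hence $\max_{1\le\ell\le D}|P(\ell)|\le\exp\{D(\alpha\log(e/\alpha)-\gamma\sqrt\alpha+o(1))\}$. For small fixed $\alpha$ this is exponentially small in $D$, as required.

\paragraph{Part (b), lower bound.}
We apply Lemma~\ref{lem:cap} with $h=0$. Let $e_a$, for $a\in H$, be the standard basis of $\mathbb R^n$, and let $\bar e$ be its mean. Regard $d_H(\cdot,a)$ as a vector in $\mathbb R^n$, and let $C_H\ge1$ be the largest norm of these vectors. For units $x$ and $y$ define
\[
v_x=\frac1{\sqrt D}\big(e_{x_l}-\bar e\big)_{l\le D},\qquad
u_y=\frac1{C_H\sqrt D}\big(d_H(\cdot,y_l)\big)_{l\le D}.
\]
Both have norm at most one. For independent uniform $x$ and $y$, the inner product $\ip{v_x}{v_y}=D^{-1}\sum_l(1\{x_l=y_l\}-1/n)$ has mean zero and variance at most $1/D$. So condition (i) holds for large $D$.

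Let $\mu(y)$ be the mean distance from $y$ to a uniform unit, and let $V_0=\{y:\mu(y)\le(\bar d+\varepsilon)D\}$. By the law of large numbers, $|V_0|/N\to1$. If $S_B(\z)\cap V_0$ is empty, condition (ii) holds trivially for treatment $B$. Otherwise pick $y$ in this set. Every $x\in S_A(\z)$ has $d(x,y)>2k\ge(\bar d+2\varepsilon)D$, and so
\[
\ip{v_x}{u_y}=\frac{d(x,y)-\mu(y)}{C_HD}\ge\frac\varepsilon{C_H}.
\]
Condition (ii) holds with $\delta=\varepsilon/C_H$, and the lemma gives $\liminf R_L>0$.

\paragraph{Part (c).}
For $t>0$, let $U$ be the set of units whose coordinates have an empirical distribution within total variation distance $t$ of uniform. Then $|U|/N\to1$. For $x,y\in U$, the ratio $d(x,y)/D$ is the mean of $d_H$ under a joint distribution whose marginals are both within $t$ of uniform. By compactness, the largest such mean tends to $d^*$ as $t\to0$. For small fixed $t$ and large $D$, all distances in $U$ are therefore at most $2k$. Lemma~\ref{lem:clique} and the bound $R\le1/4$ give $R\to1/4$. \qed

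\subsection{Derivations for Example~\ref{ex:cube}}

A set with more than half of the vertices of the hypercube contains an antipodal pair, so $\Delta=D$. Let $x^{(l)}$ denote $x$ with coordinate $l$ flipped. The Poincar\'e inequality
\[
\E\|F-\overline F\|^2\le\frac14\sum_l\E\|F(x)-F(x^{(l)})\|^2
\]
gives $\sigma^2\le D/4$, and the map $F(x)=x$ attains this value. Theorem~\ref{th:cutoff}(a) then yields $R\le2\sqrt D/(D-2k)$ for $2k<D$.

Conversely, a neighborhood $\Ni_i^{(k)}$ has pairwise distances at most $2k$. Lemma~\ref{lem:clique} gives
\[
R\ge\frac14\bigg(\frac{|\Ni_i^{(k)}|}N\bigg)^2=\frac14\,\Pb\big(\mathrm{Bin}(D,1/2)\le k\big)^2 .
\]
By the central limit theorem, the right side tends to zero if and only if $(D-2k)/\sqrt D\to\infty$.

\end{document}
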